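\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{A short proof of the two-level adaptive BDDC estimate for three-dimensional plane wave Helmholtz systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the two-level adaptive BDDC preconditioner of Peng, Shu, Wang and Zhong for Hermitian positive definite plane wave least-squares discretizations of the three-dimensional Helmholtz equation.
We give a short, self-contained proof of their condition number theorem.
The Rayleigh quotient of the preconditioned operator equals one plus the square of a consistency error, and this error is bounded by a single sum over pairs of neighbouring subdomains.
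It follows that the spectrum lies in $[1,1+m^2\Theta]$. Here $\Theta$ is the larger of the face and edge tolerances, and $m$ is the largest number of faces and edges of a subdomain, each counted once for every other subdomain that shares it.
The proof uses no abstract preconditioning lemma, no norm of a projection, and no splitting of functions into primal and dual parts.
\end{abstract}

\maketitle

\section{Introduction}

Plane wave methods approximate a solution of the Helmholtz equation by functions that solve the equation exactly in each element.
The plane wave least-squares (PWLS) method was introduced by Monk and Wang \cite{MW}, and its weighted version by Hu and Yuan \cite{HY}.
It leads to Hermitian positive definite but badly conditioned systems, so the conjugate gradient method needs a good preconditioner.

One candidate is Balancing Domain Decomposition by Constraints (BDDC), which is due to Dohrmann \cite{Do}.
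Its theory was developed by Mandel, Dohrmann and Tezaur \cite{MD,MDT}, and was shortened by Li and Widlund \cite{LW}, Brenner and Sung \cite{BS}, and Mandel and Soused\'{\i}k \cite{MS}.
Adaptive BDDC methods choose the coarse space from local eigenvalue problems \cite{MSa,KRR}.
Three-dimensional versions based on parallel sums were analyzed by Kim, Chung and Wang \cite{KCW} and by Calvo and Widlund \cite{CW}, and Pechstein and Dohrmann gave a general framework \cite{PD}.
Peng, Shu, Wang and Zhong \cite{PSWZ} constructed such a method for three-dimensional PWLS systems, with face and edge eigenvalue problems of the same form as in \cite{KCW}.
Their main result \cite[Theorem 4.1]{PSWZ} bounds the two-level condition number by $C\Theta$, where $\Theta$ is the tolerance and $C$ is determined by the numbers of faces and edges of a subdomain and the number of subdomains at an edge.

The shortest earlier route to this result that we know combines \cite[Section 4]{MS} with the local estimates of \cite{KCW}; see also \cite[Lemmas 3.1 and 3.2]{PSWZ2} for a recent form of those estimates. It has four stages.
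\begin{enumerate}
\item[(i)] A Cauchy--Schwarz argument bounds the smallest eigenvalue from below.
\item[(ii)] A second argument bounds the largest eigenvalue by the squared norm of an averaging operator $E_D$.
\item[(iii)] One passes from $E_D$ to $I-E_D$, usually through the equality of the norms of complementary projections or a spectral comparison with a dual method.
\item[(iv)] To bound $I-E_D$, each subdomain value is split into a primal and a dual part. The primal parts are cancelled, the remaining terms are separated and regrouped by subdomain, and the splitting is shown to be stable.
\end{enumerate}

In this paper, stages (i)--(iii) are replaced by two identities, obtained by inserting test functions into the definition of the preconditioner (Lemma \ref{lem:id}).
The splitting in stage (iv) is not needed either. The difference of the values of two subdomains already lies in the dual space, so the eigenvalue problem applies to it directly, on an edge just as on a face (Lemma \ref{lem:est}).
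We obtain the theorem of \cite{PSWZ}, with an explicit constant, for arbitrary scaling matrices that sum to the identity.
Like that theorem, ours concerns the two-level method with the full eigenvalue problems, and not the economic or multilevel variants.

The individual tools are known.
Lemma \ref{lem:id} treats the preconditioner as a nonconforming Galerkin method and computes its consistency error, in the manner of Strang \cite{St}. One of its steps is equation (33) of \cite{MS}.
For mass matrices, Krzysik, Southworth and Wimmer \cite{KSW} write a related preconditioner as the exact inverse plus a semidefinite term. They use this for the lower bound, and a projection norm for the upper bound.
The minimum property of the parallel sum is due to Anderson and Duffin \cite{AD}, and its use for differences of subdomain values is familiar in adaptive BDDC, see \cite{PD}.
Our contribution is the shorter argument assembled from these tools.

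Sections 2 and 3 recall the discretization and the preconditioner. The proof is given in Section 4, and Section 5 concludes.

\section{Problem formulation}

\subsection{Model problem}

Let $\Omega\subset\mathbb{R}^3$ be a bounded Lipschitz domain, and consider
\begin{equation}\label{model}
-\Delta u-k^2u=0\ \mbox{ in }\Omega,\qquad \mathcal{B}u=f\ \mbox{ on }\partial\Omega .
\end{equation}
Here $k>0$ is the wave number, and $\mathcal{B}u$ stands for $u$, $\partial_{\bf n}u$ and $(\partial_{\bf n}+ik)u$ on the Dirichlet, Neumann and Robin parts of the boundary, respectively.

\subsection{Weighted plane wave least squares discretization}

Take a hexahedral mesh such that $k$ is constant in each element.
Let $V_p$ consist of the functions that are, in each element, combinations of $p$ plane waves with prescribed distinct directions.
The degrees of freedom (dofs) are the coefficients of these waves.
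The PWLS solution $u\in V_p$ satisfies $a(u,v)=\int_{\partial\Omega}\theta f\,\overline{\mathcal{B}v}\,ds$ for all $v\in V_p$, where
\begin{equation}\label{form}
a(u,v)=\sum_{\gamma}\int_\gamma\Big(\alpha\,[u]\overline{[v]}+\beta\,[\partial_{\bf n}u]\overline{[\partial_{\bf n}v]}\Big)ds
+\int_{\partial\Omega}\theta\,\mathcal{B}u\,\overline{\mathcal{B}v}\,ds .
\end{equation}
The sum runs over the interelement faces, $[\,\cdot\,]$ denotes the jump, and $\alpha,\beta,\theta$ are positive piecewise constant weights whose values will play no role.

As in \cite{PSWZ}, we work throughout in the setting where $a(\cdot,\cdot)$ is positive definite on $V_p$.
This holds whenever solutions of \eqref{model} are unique, because $a(v,v)=0$ makes $v$ an $H^1$ solution with $f=0$.

\section{Adaptive BDDC algorithm}

This section describes the two-level method of \cite[Section 3]{PSWZ} in terms of coefficient vectors.

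\subsection{Globs}

Divide $\Omega$ into non-overlapping subdomains $\Omega_r$.
The interfaces between them cut through elements, and meet the element boundaries in sets of zero area.
A dof belongs to every subdomain that its element meets, and it is an interface dof if there are at least two of these.
A \emph{glob} $X$ is a class of interface dofs with the same set $\N_X$ of subdomains.
Each glob is a face, an edge or a vertex. A face has $|\N_X|=2$. In \cite{PSWZ} an edge has $|\N_X|=4$, but any number is allowed here.

Define
\begin{equation}\label{def-m}
m=\max_r\sum_{\substack{X\ \text{face or edge}\\ r\in\N_X}}\big(|\N_X|-1\big).
\end{equation}
If each subdomain has at most $n_F$ faces and $n_E$ edges, and each edge is shared by at most $N\ge2$ subdomains, then $m\le n_F+(N-1)n_E$.

\subsection{Schur complement problem}

Restricting the integrals in \eqref{form} to $\overline{\Omega}_r$ gives Hermitian positive semidefinite forms $a_r$ with $a=\sum_ra_r$.
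Let $S^{(r)}$ be the Schur complement obtained from the matrix of $a_r$ by eliminating the interior dofs. It acts on $W^{(r)}$, where
\[
W^{(r)}=\bigoplus_{X:\ r\in\N_X}\C^X,\qquad W=\prod_rW^{(r)}.
\]
A vector $v\in W$ has components $v^{(r)}\in W^{(r)}$ and blocks $v_X^{(r)}\in\C^X$.
Identifying each $v^{(r)}$ with its discrete harmonic extension, we write, for $u,v\in W$,
\[
a(u,v)=\sum_r(v^{(r)})^HS^{(r)}u^{(r)},\qquad
|v|_r^2=(v^{(r)})^HS^{(r)}v^{(r)},\qquad |v|^2=\sum_r|v|_r^2 .
\]

Let $\hat W\subset W$ consist of the vectors for which $v_X^{(r)}$ is independent of $r$ on every glob.
These vectors represent functions in $V_p$, so $|\cdot|$ is a norm on $\hat W$.
The Schur complement operator $\hat S:\hat W\to\hat W$ is defined by $(\hat Su,v)=a(u,v)$, where $(\cdot,\cdot)$ is a fixed inner product.

\subsection{Two-level method}

\subsubsection{Primal and dual spaces}

Let $X$ be a face or an edge, and let $r\in\N_X$.
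Denote by $S_X^{(r)}$ the diagonal block of $S^{(r)}$ on $X$, and by $\bar S_X^{(r)}$ the Schur complement of $S^{(r)}$ onto $X$. Thus
\begin{equation}\label{Sbar}
x^H\bar S_X^{(r)}x=\min\{y^HS^{(r)}y:\ y\in W^{(r)},\ y_X=x\}.
\end{equation}

The parallel sum of two Hermitian positive semidefinite matrices is $P:Q=P(P+Q)^+Q$, where ${}^+$ denotes the pseudoinverse. It satisfies \cite{AD}
\begin{equation}\label{par}
x^H(P:Q)x=\min_y\big\{y^HPy+(x-y)^HQ(x-y)\big\}.
\end{equation}
Indeed, $y=(P+Q)^+Qx$ solves the stationarity equation $Py=Q(x-y)$ of this convex problem, and the value there is $x^HPy$.

Choose scaling matrices $D_X^{(r)}$ with
\begin{equation}\label{pu}
\sum_{r\in\N_X}D_X^{(r)}=I.
\end{equation}
With $\N_X=\{r_1,\dots,r_q\}$, set
\begin{equation}\label{AB}
A_X=\sum_{\substack{r,s\in\N_X\\ r\ne s}}(D_X^{(s)})^HS_X^{(r)}D_X^{(s)},\qquad
B_X=\bar S_X^{(r_1)}:\cdots:\bar S_X^{(r_q)}.
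\end{equation}
Take a basis of eigenvectors of $A_X\xi=\lambda B_X\xi$ in which both forms are diagonal, allowing $\lambda=\infty$.
Given tolerances $\Theta_F,\Theta_E\ge1$ for faces and edges, the dual space $\Delta_X\subset\C^X$ is spanned by the basis vectors whose eigenvalues do not exceed the tolerance. The other basis vectors span the primal space.
Comparing the two diagonal forms entry by entry gives
\begin{equation}\label{tol}
x^HA_Xx\le\Theta\,x^HB_Xx\quad\mbox{for all }x\in\Delta_X,\qquad\Theta=\max\{\Theta_F,\Theta_E\}.
\end{equation}
On a vertex all dofs are primal, that is, $\Delta_X=\{0\}$.

\subsubsection{BDDC preconditioner}

The partially coupled space consists of the vectors whose primal parts agree on every glob:
\begin{equation}\label{Wt}
\tilde W=\{v\in W:\ v_X^{(s)}-v_X^{(r)}\in\Delta_X\ \mbox{ for all }X\mbox{ and all }r,s\in\N_X\}\supset\hat W.
\end{equation}
The averaging operator $E_D:\tilde W\to\hat W$ keeps the common value on each vertex, and on faces and edges it is given by
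\begin{equation}\label{ED}
(E_Dv)_X=\sum_{s\in\N_X}D_X^{(s)}v_X^{(s)}.
\end{equation}
By \eqref{pu}, $E_Du=u$ for $u\in\hat W$.
Also by \eqref{pu}, formula \eqref{ED} is the common primal part plus the sum of the scaled dual parts, so $E_D$ is the operator written $I_\Gamma\tilde D$ in \cite{PSWZ}.
The following is therefore Algorithm 3.1 of that paper.

\begin{algorithm}\label{alg}
For $g\in\hat W$, compute $M_{BDDC}^{-1}g$ as follows.
\begin{description}
\item[Step 1.] Solve $a(w,v)=(g,E_Dv)$, $\forall v\in\tilde W$, for $w\in\tilde W$.
\item[Step 2.] Return $M_{BDDC}^{-1}g=E_Dw$.
\end{description}
\end{algorithm}

In \cite{PSWZ}, Step 1 is solved using the positive definiteness of $a$ on $\tilde W$. Remark \ref{rem:wp} shows that the algorithm is well defined without appeal to this property.

\section{Theoretical estimates}

Let $\hat G=M_{BDDC}^{-1}\hat S$ and $\kappa(\hat G)=\lambda_{\max}(\hat G)/\lambda_{\min}(\hat G)$.
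For $g=\hat Su$, Step 1 is a nonconforming Galerkin method for a problem whose exact solution is $u$.
We first show that its error determines the Rayleigh quotient of $\hat G$.

\begin{lemma}\label{lem:id}
Let $u\in\hat W$, let $w$ be given by Step 1 with $g=\hat Su$, and put $z=w-u\in\tilde W$. Then
\begin{equation}\label{id}
a(u,\hat Gu)=|u|^2+|z|^2\qquad\mbox{and}\qquad |z|^2=a(u,E_Dz-z).
\end{equation}
\end{lemma}

\begin{proof}
Step 1 reads $a(w,v)=a(u,E_Dv)$, or equivalently
\[
a(z,v)=a(u,E_Dv-v),\qquad\forall v\in\tilde W.
\]
The choice $v=z$ gives the second identity, and $v=u$ gives $a(z,u)=0$.
Then $v=w$ in Step 1 gives $a(u,\hat Gu)=a(u,E_Dw)=|w|^2=|u|^2+|z|^2$.
\end{proof}

Next we bound the right-hand side of the second identity.

\begin{lemma}\label{lem:est}
For all $u\in\hat W$ and $z\in\tilde W$,
\begin{equation}\label{est}
|a(u,E_Dz-z)|\le m\sqrt{\Theta}\,|u|\,|z|.
\end{equation}
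\end{lemma}

\begin{proof}
A \emph{link} $\ell=(X,\{r,s\})$ is a face or an edge $X$ together with an unordered pair of distinct indices in $\N_X$. Put $|v|_\ell^2=|v|_r^2+|v|_s^2$.
By \eqref{def-m}, each subdomain occurs in at most $m$ links, so
\begin{equation}\label{count}
\sum_\ell|v|_\ell^2\le m|v|^2,\qquad\forall v\in W.
\end{equation}

The vector $E_Dz-z$ vanishes on vertices. On a face or an edge, \eqref{pu} and \eqref{ED} give
\[
(E_Dz-z)_X^{(r)}=\sum_{s\in\N_X\setminus\{r\}}D_X^{(s)}\big(z_X^{(s)}-z_X^{(r)}\big).
\]
Hence $E_Dz-z=\sum_\ell j_\ell$, where $j_\ell\in W$ is zero except for the two blocks
\[
(j_\ell)_X^{(r)}=D_X^{(s)}x,\qquad (j_\ell)_X^{(s)}=-D_X^{(r)}x,\qquad\mbox{with } x=z_X^{(s)}-z_X^{(r)}.
\]
For each link we have
\begin{equation}\label{chain}
|j_\ell|^2\ \le\ x^HA_Xx\ \le\ \Theta\,x^HB_Xx\ \le\ \Theta\,|z|_\ell^2 .
\end{equation}
The first inequality holds because $|j_\ell|^2$ consists of two of the nonnegative terms of $x^HA_Xx$ in \eqref{AB}.
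The second is \eqref{tol}, since $x\in\Delta_X$ by \eqref{Wt}.
For the third, \eqref{par} and \eqref{Sbar} say that $x^HB_Xx$ is the least value of $\sum_{t\in\N_X}|v|_t^2$ over all $v\in W$ with $\sum_{t\in\N_X}v_X^{(t)}=x$. Take $v^{(s)}=z^{(s)}$, $v^{(r)}=-z^{(r)}$, and all other components zero.

Since $j_\ell$ vanishes outside the two subdomains of $\ell$, the Cauchy--Schwarz inequality, \eqref{chain} and \eqref{count} yield
\[
|a(u,E_Dz-z)|\le\sum_\ell|u|_\ell\,|j_\ell|\le\sqrt\Theta\sum_\ell|u|_\ell\,|z|_\ell\le m\sqrt\Theta\,|u|\,|z|.\qedhere
\]
\end{proof}

The two lemmas give \cite[Theorem 4.1]{PSWZ} with an explicit constant.

\begin{theorem}\label{thm}
Let the form \eqref{form} be positive definite on $V_p$, let the scaling matrices satisfy \eqref{pu}, and let $\Theta=\max\{\Theta_F,\Theta_E\}$ with $\Theta_F,\Theta_E\ge1$.
Then all eigenvalues of the two-level operator $\hat G$ lie in $[1,\,1+m^2\Theta]$. In particular,
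\[
\kappa(\hat G)\le C\Theta,\qquad C=1+\big(n_F+(N-1)n_E\big)^2,
\]
where $n_F$ and $n_E$ bound the numbers of faces and edges of a subdomain, and $N$ bounds the number of subdomains sharing an edge.
\end{theorem}

\begin{proof}
Let $\hat Gu=\lambda u$ with $|u|=1$. By \eqref{id} and \eqref{est}, we have $\lambda=1+|z|^2$ and $|z|^2\le m\sqrt\Theta\,|z|$.
Thus $1\le\lambda\le1+m^2\Theta\le C\Theta$.
\end{proof}

\begin{remark}\label{rem:wp}
Lemma \ref{lem:est} does not involve Algorithm \ref{alg}, and it shows that the algorithm is well defined.
If $z\in\tilde W$ and $|z|=0$, then $|E_Dz|^2=a(E_Dz,E_Dz-z)=0$ by \eqref{est}, so $E_Dz=0$.
The right-hand side of Step 1 therefore vanishes on the null space of $a$ in $\tilde W$. Hence a solution $w$ exists, and all solutions have the same average $E_Dw$.
\end{remark}

\begin{remark}
If a constant that is only linear in $N$ is wanted, one can add the regrouping used in \cite[Section 3.1]{KCW}.
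On a face or an edge $X$ with $q=|\N_X|$, let $y_r=z_X^{(r)}-q^{-1}\sum_sz_X^{(s)}$. Then
\[
\sum_{\ell\text{ on }X}|j_\ell|^2\le2\sum_{r\in\N_X}y_r^HA_Xy_r
=\frac2q\sum_{r<s}(y_s-y_r)^HA_X(y_s-y_r)\le2\Theta\sum_{r\in\N_X}|z|_r^2 .
\]
The first step applies $|b-c|^2\le2|b|^2+2|c|^2$ to each block of $j_\ell$, and the last step is \eqref{chain}.
With \eqref{count} this gives $\sum_\ell|u|_\ell|j_\ell|\le\sqrt{2m(n_F+n_E)\Theta}\,|u|\,|z|$, and so $\kappa(\hat G)\le1+2m(n_F+n_E)\Theta$.
This variant is not needed for Theorem \ref{thm}.
\end{remark}

\section{Conclusions}

For positive definite PWLS systems, the condition number of the two-level adaptive BDDC method of \cite{PSWZ} is at most $1+m^2\Theta$.
Both ends of the spectrum are read off from the relation $\lambda=1+|z|^2$, and the adaptive coarse space enters only through the chain \eqref{chain}, which is the same for faces and edges.
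Section 4 uses nothing about plane waves. It applies to any Hermitian positive semidefinite matrices $S^{(r)}$ whose assembled form is positive definite on $\hat W$.

\end{document}
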